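# Signature-Based TBox Abduction for ALC Is Undecidable, but Decidable with Inverse Roles in the Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature-based abduction explains an observation using only a given finite set of names. Its hypotheses may combine general laws with new facts about individuals. We ask whether one can decide if general laws alone suffice, that is, if some hypothesis is a TBox. For background knowledge, observations and hypotheses in $\mathcal{ALC}$, we show that this is undecidable. One role name, one non-abducible name $X$, and background knowledge consisting of an $\mathcal{ALC}$ ABox and the single inclusion $X\sqsubseteq\exists r.X$ are enough. Allowing fixpoints in the hypothesis does not help. In contrast, the problem is decidable for all $\mathcal{ALC}$ inputs if the hypothesis may be an $\mathcal{ALCI}$ TBox.

## 1 Introduction

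Abduction looks for an addition to a knowledge base (KB) that makes an observation follow. In description logics (DLs), Elsenbroich, Kutz and Sattler (2006) distinguish ABox, TBox and KB abduction, which add facts, general laws, or both. Koopmann, Del-Pinto, Tourret and Schmidt (2020) study KB abduction for $\mathcal{ALC}$ when the hypothesis may only use names from a signature of *abducibles*.

For ontology repair and for induction, it matters which kind of axiom is added. Consider the KB

$$\exists\mathsf{exposedTo}.\mathsf{Tick}\sqsubseteq\mathsf{AtRisk},\qquad \mathsf{worksIn}(p_1,f),\qquad \mathsf{Forest}(f),\qquad \neg\mathsf{AtRisk}(p_2),$$

and the observation $\mathsf{AtRisk}(p_1)$, with every name except $\mathsf{AtRisk}$ abducible. The hypothesis $(\exists\mathsf{exposedTo}.\mathsf{Tick})(p_1)$ accounts for one patient. The hypothesis

$$\exists\mathsf{worksIn}.\mathsf{Forest}\sqsubseteq\exists\mathsf{exposedTo}.\mathsf{Tick}$$

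proposes a law that the ontology was missing. We ask whether the existence of a hypothesis of the second kind is decidable. To our knowledge, this question has not been considered.

The closest results suggest a positive answer. Koopmann (2021) shows that signature-based *ABox* abduction in $\mathcal{ALC}$ is decidable, and that hypotheses of triple exponential size suffice. Funk, Grosser and Lutz (2025) decide whether some ontology fits given ABox and query examples. They impose no signature, and obtain the same complexity for $\mathcal{ALC}$ and $\mathcal{ALCI}$. Jung, Lutz, Pulcini and Wolter (2021) decide weak separability of examples by $\mathcal{ALC}$ and $\mathcal{ALCI}$ *concepts* over a signature, provided that fresh helper names are available. They point out that without helper names, cycles in the data obstruct automata methods. The undecidability results for DLs given by Koopmann and by Jung et al. rely on functional roles or nominals, which can force two elements to be equal.

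Our contributions are as follows. The background knowledge and the observation are always in $\mathcal{ALC}$.

1. The existence of an $\mathcal{ALC}$ TBox hypothesis is undecidable (Theorem 1). Hence there is no computable bound on the size of a smallest one.
2. The existence of an $\mathcal{ALCI}$ TBox hypothesis is decidable (Theorem 2).
3. The existence of an $\mathcal{ALC}$ TBox hypothesis is decidable if some abducible role name does not occur in the input (Proposition 1).

The first two results have a common source: a TBox cannot tell bisimilar elements apart. In $\mathcal{ALC}$, an element is therefore determined by its concept names and its successors. We turn this into a substitute for equality, and use it to force a grid. With inverse roles, elements can also be told apart by their predecessors. We show that two non-bisimilar connected structures with the same local behaviour then provide enough variation to keep any finite set of elements distinct.

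## 2 Description Logic Knowledge Bases

$\mathcal{ALC}$ concepts are built by $C::=A\mid\neg C\mid C\sqcup C\mid\exists s.C$, with the usual abbreviations and semantics. $\mathcal{ALCI}$ also allows $\exists s^-.C$. A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$. An *ABox* is a finite set of assertions $C(a)$ and $s(a,b)$. A KB is the union of a TBox and an ABox. Every consistent $\mathcal{ALCI}$ KB has a finite model, and entails no role assertions other than those it contains.

A *signature* $\Sigma$ is a finite set of concept and role names. A *$\Sigma$-graph* is a nonempty directed graph whose nodes carry sets of concept names from $\Sigma$, and whose edges carry role names from $\Sigma$. Every interpretation has an underlying $\Sigma$-graph. We call successors *children*. Connectedness, distance, trees, cycles and girth refer to the underlying undirected multigraph, so loops and parallel edges count as cycles.

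A *bisimulation* relates only nodes with the same concept names from $\Sigma$, and satisfies the back and forth conditions for outgoing edges. A *two-way* bisimulation also satisfies them for incoming edges. We write $\approx$ for two-way bisimilarity and $\approx_n$ for its $n$-round approximation. A *fold* is a total function that is a bisimulation. A graph is *reduced* if no two distinct nodes are bisimilar. Both notions have two-way versions.

We use the following standard facts (see Goranko and Otto 2007).

- Bisimilar nodes satisfy the same $\mathcal{ALC}$ concepts over $\Sigma$, also with fixpoints. In a finite graph, non-bisimilar nodes are distinguished by an $\mathcal{ALC}$ concept. The same holds for $\approx$ and $\mathcal{ALCI}$.
- The quotient by either kind of bisimilarity is reduced, and the quotient map is a surjective fold.
- On a graph with at most $n$ nodes, $\approx_n$ coincides with $\approx$.
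- If $x\approx y$, then $x$ and $y$ have the same distance to every set closed under $\approx$.
- Two connected, two-way reduced graphs are isomorphic if a node of one is two-way bisimilar to a node of the other.

## 3 Signature-Based TBox Abduction

We keep Conditions A1–A3 of Koopmann et al. (2020) and restrict the form of the hypothesis.

**Definition 1.** An *abduction problem* $\langle\mathcal K,\Psi,\Sigma\rangle$ consists of $\mathcal{ALC}$ KBs $\mathcal K$ and $\Psi$ and a signature $\Sigma$. For a DL $\mathcal L$, an *$\mathcal L$ TBox hypothesis* is an $\mathcal L$ TBox $\mathcal H$ such that

- **A1** $\mathcal K\cup\mathcal H$ is consistent,
- **A2** $\mathcal K\cup\mathcal H\models\Psi$, and
- **A3** $\mathcal H$ uses only names from $\Sigma$.

**Example 1.** Let $\mathcal K=\{B\sqsubseteq\forall r.G,\ A(a)\}$, $\Psi=\{G(a)\}$ and $\Sigma=\{A,B,r\}$. Then $\{A\sqsubseteq\exists r^-.B\}$ is an $\mathcal{ALCI}$ TBox hypothesis. There is none in $\mathcal{ALC}$: in any model, we can move $a$ to a new element that has the same abducible concept names and the same children, has no predecessor, and is not in $G$.

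Both main proofs replace hypotheses by finite graphs. The translation uses characteristic formulas in the style of Jankov and Fine.

**Lemma 1.** *For every finite reduced $\Sigma$-graph $Q$, there is an $\mathcal{ALC}$ TBox $\mathcal H_Q$ over $\Sigma$ whose models are exactly the interpretations that fold into $Q$. The same holds for $\mathcal{ALCI}$ and the two-way notions.*

*Proof.* For each node $q$, choose a concept $C_q$ whose extension in $Q$ is $\{q\}$. By conjoining negations, make these concepts pairwise disjoint in all interpretations. Let $\mathcal H_Q$ state that the $C_q$ cover the domain, that $C_q$ implies exactly the concept names of $q$ among those in $\Sigma$, and that

$$C_q\sqsubseteq\forall s.\bigsqcup_{(q,q')\in s^Q}C_{q'}\qquad\text{and}\qquad C_q\sqsubseteq\exists s.C_{q'}\quad\text{for }(q,q')\in s^Q .$$

Here $s$ ranges over the role names in $\Sigma$, and in the two-way case also over their inverses. In a model of $\mathcal H_Q$, sending the instances of $C_q$ to $q$ is a fold. Conversely, $Q$ satisfies $\mathcal H_Q$, and hence so does everything that folds into $Q$. ∎

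Call a finite $\Sigma$-graph $Q$ a *witness* if some model of $\mathcal K$ folds into $Q$, and every such model satisfies $\Psi$.

**Lemma 2.** *An $\mathcal{ALC}$ TBox hypothesis exists iff there is a reduced witness. The same holds for $\mathcal{ALCI}$ and the two-way notions.*

*Proof.* If $Q$ is a reduced witness, then $\mathcal H_Q$ is a hypothesis. Given a hypothesis $\mathcal H$, let $Q$ be the quotient of the $\Sigma$-graph of a finite model of $\mathcal K\cup\mathcal H$. Every interpretation that folds into $Q$ satisfies $\mathcal H$, so $Q$ is a witness. ∎

## 4 Hypotheses in ALC

**Theorem 1.** *The existence of an $\mathcal{ALC}$ TBox hypothesis is undecidable, and complete for the recursively enumerable sets. This holds already for abduction problems in which*

- *$r$ is the only role name and $X$ is the only non-abducible name,*
- *$\mathcal K$ consists of $X\sqsubseteq\exists r.X$ and an $\mathcal{ALC}$ ABox, and*
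- *$\Psi$ consists of assertions $J(a)$ for a single concept name $J$.*

*The problem remains undecidable if hypotheses may be Boolean combinations of CIs that use fixpoints and the universal role, but no inverse roles or nominals.*

Recursive enumerability is clear, since A1–A3 are decidable for a given TBox.

For hardness, we use one-way cellular automata. Such an automaton has a finite alphabet $\Theta$, a symbol $\mathit{acc}\in\Theta$, and a function $\delta:(\Theta\cup\{\#\})^2\to\Theta$. Its *run* is given by

$$\tau(j,i)=\delta\big(\tau(j-1,i-1),\,\tau(j-1,i)\big)\qquad(0\le i\le j),$$

with $\tau=\#$ outside this triangle. It *accepts* if $\mathit{acc}$ occurs in the run. The halting problem reduces to acceptance in the usual way: row $2t$ holds the tape cells $-t,\dots,t$ at time $t$, and row $2t+1$ holds pairs of adjacent symbols.

The reduction has three steps.

- **Step 1** Describe the run by forbidden patterns.
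- **Step 2** Show that these patterns determine the run in reduced graphs without infinite directed paths.
- **Step 3** Express these conditions as an abduction problem.

### 4.1 Step 1: Forbidden Patterns

We use concept names $N$, $W$ and $A_\theta$ for $\theta\in\Theta$, and abbreviate $S=\bigsqcup_\theta A_\theta$. The intended graph $U$ has nodes of three *sorts*, and all its edges are $r$-edges.

| Sort | Node | Children |
|---|---|---|
| $N$ (numerals) | $\nu_0$ | none |
| | $\nu_{j+1}$ | $\sigma_{j,j}$ |
| $W$ (rows) | $\omega_j$ | $\nu_j$ |
| $S$ (squares) | $\sigma_{j,i}$ for $0\le i\le j$ | $\omega_j$, $\nu_i$, and $\sigma_{j,i-1}$ if $i>0$ |

For a word $\alpha$ over $\{N,W,S\}$, write $x\xrightarrow{\alpha}y$ if there is a directed path from $x$ to $y$ whose nodes after $x$ have the sorts listed in $\alpha$. Write $x\alpha\doteq x'\beta$ if some $y$ satisfies $x\xrightarrow{\alpha}y$ and $x'\xrightarrow{\beta}y$. From $\sigma_{j,i}$, the word $WN$ leads to $\nu_j$ and the word $N$ leads to $\nu_i$. From $\nu_{j+1}$, the word $SN$ leads to $\nu_j$.

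A *pattern* is a connected ABox whose individuals are read as variables. A *match* is an assignment of nodes to the variables that satisfies all its assertions. The two notations above abbreviate sets of assertions with fresh variables, and so does

$$y<z\quad:=\quad S(v),\quad v\,WN\doteq z\,SN,\quad v\xrightarrow{N}y .$$

Patterns cannot mention inequality. The graph $U$ is designed so that each numeral has, among its own descendants, evidence that it differs from all smaller numerals:

> $(*)$ In every subgraph of $U$ that is closed under children and contains $\nu_i$ and $\nu_j$, the pattern $\nu_i<\nu_j$ has a match iff $i<j$.

Indeed, $v$ can only be $\sigma_{j-1,i}$. This node exists in $U$ iff $i<j$, and is then a descendant of $\nu_j$.

The set $\mathcal P$ of *forbidden patterns* has four parts.

**P1** One-variable patterns that forbid violations of the following conditions. Every node is in exactly one of $N$, $W$ and the $A_\theta$, and

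$$N\sqsubseteq\forall r.S,\qquad W\sqsubseteq\exists r.\top\sqcap\forall r.N,$$
$$S\sqsubseteq\exists r.W\sqcap\exists r.N\sqcap\big(\exists r.S\leftrightarrow\exists r.(N\sqcap\exists r.\top)\big).$$

**P2** For a sort $B$, we *require $\alpha\le\beta$ at $B$* by forbidding the pattern $B(x),\ x\xrightarrow{\alpha}y,\ x\xrightarrow{\beta}z,\ z<y$. We require $\alpha=\beta$ by requiring both inequalities. The requirements are

- at $W$: $\ N=N$;
- at $N$: $\ SWN=SN$;
- at $S$: $\ WN=WN$, $\ N=N$, $\ N\le WN$, $\ SWN=WN$ and $SN=NSN$.

A requirement $\alpha=\alpha$ is not vacuous, because it compares any two $\alpha$-paths from the same node.

**P3** For $\theta\neq\theta'$, the pattern $A_\theta(x),\ A_{\theta'}(x'),\ x\,WN\doteq x'\,WN,\ x\,N\doteq x'\,N$.

**P4** For $\theta,\theta'\in\Theta\cup\{\#\}$, the pattern

$$S(x),\quad \mathit{Left}_\theta(x),\quad \mathit{Up}_{\theta'}(x),\quad \neg A_{\delta(\theta,\theta')}(x),$$

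where, for $\theta\in\Theta$,

$$\begin{aligned}
\mathit{Left}_\theta(x)&:=A_\theta(y),\ \ y\,WN\doteq x\,WNSN,\ \ y\,N\doteq x\,NSN,&\qquad \mathit{Left}_\#(x)&:=(\neg\exists r.S)(x),\\
\mathit{Up}_\theta(x)&:=A_\theta(z),\ \ z\,WN\doteq x\,WNSN,\ \ z\,N\doteq x\,N,&\mathit{Up}_\#(x)&:=x\,WN\doteq x\,N.
\end{aligned}$$

### 4.2 Step 2: Recovering the Run

Call a possibly infinite graph *good* if it is reduced, has no infinite directed path, and matches no pattern in $\mathcal P$. A directed cycle counts as an infinite directed path.

**Lemma 3.** *If the automaton accepts, some finite good graph has a node in $A_{\mathit{acc}}$. If any good graph has a node in $A_{\mathit{acc}}$, the automaton accepts.*

*Proof.* For the first claim, put each $\sigma_{j,i}$ into $A_{\tau(j,i)}$, and take the subgraph of $U$ generated by an accepting square. It is finite and has no directed cycle. By $(*)$ and the definition of $\tau$, it matches no forbidden pattern. It is reduced: $\nu_j$ is characterised by the number of times $SN$ can be followed from it, and every other node by its sort and the numerals reached by $N$ and $WN$.

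For the second claim, let $Q$ be good. Consider the sort-preserving isomorphisms between subgraphs of $Q$ and of $U$ that are closed under children, including the empty one. These are closed under unions of chains, so there is a maximal one. Let $V\subseteq Q$ be its domain, and identify $V$ with its image.

Suppose $V\ne Q$. As $Q$ has no infinite directed path, some $x\notin V$ has all its children in $V$. All numerals compared by P2 at $x$ then lie in $V$. By $(*)$, each requirement holds for their indices. Together with P1, this gives a node $u\in U$ with the same sort and the same children as $x$:

- If $x\in W$, its children are numerals, there is at least one, and they all have the same index $j$. Take $u=\omega_j$.
- If $x\in N$ has no children, take $u=\nu_0$. Otherwise its children are squares, and each of their row indices equals each of their column indices. So its only child is some $\sigma_{j,j}$. Take $u=\nu_{j+1}$.
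- If $x\in S$, it has exactly one child $\omega_j$ and exactly one child $\nu_i$, and $i\le j$. It has a square as a child iff $i>0$. By the last two requirements, any such child is $\sigma_{j,i-1}$. Take $u=\sigma_{j,i}$.

If $u\notin V$, the isomorphism extends to $x$, contradicting maximality. If $u\in V$, then $u$ and $x$ have the same children and, using P3 for squares, the same concept names. They are then bisimilar, which is impossible in a reduced graph.

Hence $V=Q$. With a square, $Q$ contains all squares of earlier rows. By P4 and induction on $j$, each $\sigma_{j,i}\in Q$ lies in $A_{\tau(j,i)}$. The claim follows. ∎

### 4.3 Step 3: The Abduction Problem

Let $J$ and $X$ be new concept names. Let $\mathcal P^+$ be $\mathcal P$ together with the one-variable patterns $(\exists r.J)(y_0)$ and $X(z_0)$. Make the variables of different patterns disjoint, and regard them as individual names. With one further individual $a$, the KB $\mathcal K$ consists of

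- $X\sqsubseteq\exists r.X$ and $(A_{\mathit{acc}}\sqcap\neg J)(a)$,
- all role assertions of the patterns in $\mathcal P^+$, and
- $(C\sqcup J)(x)$ for each concept assertion $C(x)$ of these patterns.

Let $\Psi=\{J(x)\mid x\text{ is a variable of }\mathcal P^+\}$, and let $\Sigma$ contain all concept and role names used except $X$. Membership in $J$ switches a pattern off, and $\Psi$ says that all patterns are switched off.

*Proof of Theorem 1.* Suppose the automaton accepts. Let $Q_0$ be the finite good graph from Lemma 3. Obtain $Q$ by adding a separate node that is in $J$ and has an $r$-loop. Then $Q$ is reduced. We show that $\mathcal H_Q$ is a hypothesis.

For A1, interpret $a$ as a node in $A_{\mathit{acc}}$, all other individuals as the new node, and $X$ as the empty set.

For A2, let $\mathcal I$ be a model of $\mathcal K$ with a fold $h$ into $Q$. In $\mathcal I$, membership in $J$ is constant along edges. Suppose some variable of a pattern is interpreted outside $J$. Since the pattern is connected, all its variables are, so $\mathcal I$ satisfies its original assertions. For a pattern without $X$, the fold $h$ then gives a match in $Q_0$. For $X(z_0)$, the CI gives an infinite directed path, which $h$ maps into $Q_0$. Neither is possible.

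Conversely, let $\mathcal H$ satisfy A1–A3, where $\mathcal H$ may be in the richer language of the theorem. Take any model of $\mathcal K$ and $\mathcal H$, and let $Q$ be its quotient by $\Sigma$-bisimilarity. Interpret $X$ and the individuals by their images. Then $Q\models\mathcal K$. Also $Q\models\mathcal H$, because that language is invariant under surjective folds. Since $\mathcal H$ mentions neither $X$ nor any individual, it remains true when these are reinterpreted.

Let $Q_0$ be the part of $Q$ outside $J$. No pattern of $\mathcal P^+$ has a match in $Q$ with all values in $Q_0$. Otherwise, moving its variables to that match would give a model of $\mathcal K$ and $\mathcal H$ that violates $\Psi$. By the pattern $(\exists r.J)(y_0)$, the set $Q_0$ is closed under children. So $Q_0$ is reduced and matches no pattern in $\mathcal P$.

If $Q_0$ had an infinite directed path, we could add its nodes to $X$ and move $z_0$ to its start, again contradicting A2. Thus $Q_0$ is good. It contains the image of $a$, so the automaton accepts by Lemma 3. ∎

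**Corollary 1.** *No computable function of the input bounds the size of a smallest $\mathcal{ALC}$ TBox hypothesis, when one exists.*

Otherwise, exhaustive search would decide the problem. As instances of KB abduction, the problems just constructed are trivial: $\Psi$ uses only abducibles, and is itself an optimal hypothesis in the sense of Koopmann et al. (2020).

## 5 Hypotheses with Inverse Roles

**Theorem 2.** *It is decidable whether an abduction problem, with $\mathcal K$ and $\Psi$ in $\mathcal{ALC}$, has an $\mathcal{ALCI}$ TBox hypothesis.*

In this section, folds, witnesses, bisimilarity and reducedness are always two-way. We may assume that $\Psi$ has no role assertions: those in $\mathcal K$ can be dropped, and any other rules out all hypotheses. Fix $k\ge1$ that is at least the number of individuals in $\mathcal K\cup\Psi$.

We use three known results.

- **Unary negation fixpoint logic.** UNFP is built from atoms using $\wedge$, $\vee$, $\exists$, negation of formulas with at most one free variable, and monadic fixpoints without first-order parameters. Its finite satisfiability problem is decidable (ten Cate and Segoufin 2013).
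- **Coverings.** Every finite connected multigraph has finite connected covering graphs of arbitrarily large girth. This follows from the residual finiteness of free groups. Otto (2004) uses such coverings in modal logic.
- **Independent transversals.** If the vertices of a finite graph of maximum degree at most $\Delta\geq 1$ are partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex from each class (Haxell 2001).

Being a witness is expressible in UNFP, so the difficulty lies in reducedness. We proceed in four steps.

- **Step 1** Show that being a witness depends only on a finite *profile*.
- **Step 2** Give operations on graphs that preserve their local behaviour.
- **Step 3** Use these operations to construct reduced graphs.
- **Step 4** Compute the profiles of reduced graphs.

### 5.1 Step 1: Profiles

We use sets of types, as is common in work on uniform interpolation (Lutz and Wolter 2011). A *type* is a set $t$ of subconcepts of $\mathcal K\cup\Psi$ that respects $\neg$, $\sqcup$ and the CIs of $\mathcal K$. Write $t\to_s t'$ if $C\in t'$ implies $\exists s.C\in t$ for every subconcept $\exists s.C$.

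For a set $T$ of types and a graph $Q$, let $L_T$ be the greatest assignment of subsets of $T$ to nodes such that every $t\in L_T(q)$ satisfies the following.

- **L1** $t$ and $q$ agree on the abducible concept names of $\mathcal K\cup\Psi$.
- **L2** If $\exists s.C\in t$ and $s\in\Sigma$, some $s$-child $q'$ of $q$ has $t'\in L_T(q')$ with $C\in t'$ and $t\to_s t'$.
- **L3** Every $s$-child $q'$ of $q$ has $t'\in L_T(q')$ with $t\to_s t'$.
- **L4** Every $s$-predecessor $q'$ of $q$ has $t'\in L_T(q')$ with $t'\to_s t$.

The *label* of $q$ is the tuple $(L_T(q))_T$. There are finitely many labels. Each is definable by monadic fixpoints and invariant under $\approx$.

A *shape* is a connected graph with at most $k$ nodes, whose edges carry role names from $\Sigma$ and whose nodes carry labels. It *matches* in $Q$ if it has a label-preserving homomorphism to $Q$. The *profile* of $Q$ is the set of shapes that match in $Q$. It is the union of the profiles of the connected components of $Q$.

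**Lemma 4.** *Whether a finite graph $Q$ is a witness can be computed from its profile.*

*Proof.* Consider a nonempty set $T$ of types, together with a node $q_a$ and a type $t_a\in L_T(q_a)$ for each individual $a$, such that

1. every $t\in T$ belongs to some $L_T(q)$;
2. if $\exists s.C\in t\in T$ and $s\notin\Sigma$, then some $t'\in T$ has $C\in t'$ and $t\to_s t'$;
3. $C\in t_a$ for each $C(a)\in\mathcal K$;
4. for each $s(a,b)\in\mathcal K$, we have $t_a\to_s t_b$, and also $(q_a,q_b)\in s^Q$ if $s\in\Sigma$.

A model of $\mathcal K$ with a fold $h$ into $Q$ gives such data. Take for $T$ its realised types, and note that the types realised in the sets $h^{-1}(q)$ satisfy L1–L4.

Conversely, such data give a model on the pairs $(q,t)$ with $t\in L_T(q)$. Read abducible concept names from $q$ and the others from $t$. Put an $s$-edge from $(q,t)$ to $(q',t')$ if $t\to_s t'$ and either $s\notin\Sigma$ or $(q,q')\in s^Q$. Interpret $a$ as $(q_a,t_a)$. By induction on concepts, $(q,t)$ realises $t$. The projection to $Q$ is a fold by L3 and L4.

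In both directions, $T$ and the $t_a$ determine whether the model satisfies $\Psi$. Which choices of $T$ and $(t_a)$ extend to such data depends only on the profile. ∎

### 5.2 Step 2: Bridges and Coverings

The *colour* of a node $x$ is the set of rooted shapes that are trees and match with their root at $x$. It determines the label of $x$ and is invariant under $\approx$. The colour of an edge consists of its role name and the colours of its source and target.

Let $G_1$ and $G_2$ be disjoint graphs, with $s$-edges $(x_1,y_1)$ and $(x_2,y_2)$ of the same colour. We call a new $s$-edge $(x_1,y_2)$ a *bridge from $G_1$ to $G_2$*.

**Lemma 5.** *Adding any set of bridges from $G_1$ to $G_2$ changes no label and no colour.*

*Proof.* Fix $T$, and let $L$ and $L'$ be the assignment $L_T$ before and after. Each new neighbour of a node has the same old label as an existing neighbour in the same role and direction. So $L$ still satisfies L1–L4, and $L\subseteq L'$.

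The nodes of $G_2$ gain only incoming edges. Hence $L'$ satisfies L1–L4 on $G_2$ alone, and $L'=L$ there. If L2 at $x_1$ uses a bridge $(x_1,y_2)$, it can use $(x_1,y_1)$ instead, since $L'(y_2)=L(y_2)=L(y_1)\subseteq L'(y_1)$. So $L'$ satisfies L1–L4 on $G_1$ alone, and $L'=L$ there too.

Colours are preserved by induction on rooted trees. A step across a bridge can be replaced by a step to the old neighbour of the same colour. ∎

This proof uses that the input is in $\mathcal{ALC}$, since L2 never asks for a predecessor.

A *ray* is an infinite walk $x_0,x_1,\ldots$ that may use edges in either direction, but never immediately reverses a step. It is *periodic* if, for some $1\le p\le k$ and all $i$, we have $x_i\approx x_{i+p}$, and steps $i$ and $i+p$ have the same role name and direction. Going repeatedly around a cycle of length at most $k$ in $G/{\approx}$ lifts to a periodic ray in $G$. We can thus exclude short cycles from a quotient by excluding periodic rays.

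**Lemma 6.** *Let $D$ be a finite connected reduced graph with at least one edge, let $q\in D$, and let $\rho\ge1$. There are a finite connected graph $G$, a surjective fold $f:G\to D$, and a nonempty set of* ports *in $f^{-1}(q)$ such that:*

1. *The girth of $G$ and all distances between distinct ports exceed $2\rho+1$. Every port has a node at distance $\rho$.*
2. *Every periodic ray comes within distance $|D|$ of a port.*
3. *If $D$ has girth greater than $k$, then $f(x_i)\ne f(x_{i+p})$ on every ray, for all $i$ and $1\le p\le k$.*

*Proof.* Suppose first that $D$ is a tree, and pick an $s$-edge $(u,v)$. Take $\rho+1$ copies of $D$, and add an $s$-edge from $u$ in each copy to $v$ in the next. Let the first copy of $q$ be the only port. The result is a finite tree, so it has no rays, and all claims hold.

Otherwise, let $G$ be a finite connected covering of $D$ with girth greater than a large number $g\geq 2\rho+1$. Since $G$ contains a cycle, every node has a node at distance $\rho$. A covering maps rays to rays, which gives (3).

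Call the node set of a periodic ray a *line*. As $D$ is reduced, such a ray is the lift of the repetitions of a closed walk in $D$ of length at most $k$. Lifting that walk permutes a finite fibre, so the ray returns to its start and repeats. Consequently, a line is determined by any one of its nodes and a closed walk in $D$ of length at most $k$. The number of lines through a node is therefore bounded independently of $g$. Each line contains a cycle, and so has more than $g$ nodes.

Form an auxiliary graph on the pairs $(\ell,x)$, where $x$ is a node of the line $\ell$. Join two pairs if their nodes are at distance at most $2\rho+2|D|+1$. Its degree is bounded independently of $g$. For large $g$, Haxell's theorem selects one node from each line, at pairwise distances greater than $2\rho+2|D|+1$. For each selected node, choose a port in $f^{-1}(q)$ within distance $|D|$. If there are no lines, choose any single port. This gives (1) and (2). ∎

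Below, we attach bridges at some ports. The *depth* of a node of $G$ is its distance to the nearest of these ports. A node $x$ of depth at least $m$ still satisfies $x\approx_m f(x)$ after the bridges are attached.

### 5.3 Step 3: Constructing Reduced Graphs

Call a nonempty set $E$ of edge colours *flexible* if two non-isomorphic finite connected reduced graphs have exactly $E$ as their set of edge colours. We first use each of these graphs to interrupt the periodic rays of the other. The idea resembles the use of sparse markers in symbolic dynamics.

**Lemma 7.** *If $E$ is flexible, there are arbitrarily large finite connected reduced graphs of girth greater than $k$ whose set of edge colours is $E$.*

*Proof.* Let $D_1,D_2$ show that $E$ is flexible, and put $n=|D_1|+|D_2|$. Then $\approx_n$ is the identity on their disjoint union. Fix a colour in $E$. Let $q_1$ be the source of an edge of this colour in $D_1$, and $q_2$ the target of such an edge in $D_2$.

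Apply Lemma 6 to $(D_1,q_1)$ and $(D_2,q_2)$, with any $\rho\ge k+3n+1$. Take enough copies of the two resulting graphs to have equally many ports on both sides. Join the ports by a perfect matching of bridges from side 1 to side 2, and let $G$ be a connected component of the result. By Lemma 5, its set of edge colours is $E$.

Let $Z_i$ be the set of nodes of $G$ that are $\approx_n$ to a node of $D_i$. These two sets are disjoint and closed under $\approx$. Hence

$$d(x)=\max\{\operatorname{dist}(x,Z_1),\operatorname{dist}(x,Z_2)\}$$

is invariant under $\approx$. A node on side $i$ of depth at least $n$ lies in $Z_i$. So every port is within distance $n+1$ of both sets, and

$$\operatorname{depth}(x)-n\ \le\ d(x)\ \le\ \operatorname{depth}(x)+n+1. \tag{1}$$

Suppose $G$ has a periodic ray. Along it, $d$ varies by at most $k$, so depth varies by at most $k+2n+1$. The nodes of depth at most $\rho$ induce a finite forest, so the ray reaches a depth greater than $\rho$. All its nodes therefore have depth greater than $n$.

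It follows that the ray stays in one copy, and that

$$f(x_i)\approx_n x_i\approx x_{i+p}\approx_n f(x_{i+p})$$

for all $i$. Thus $f(x_i)=f(x_{i+p})$, and the ray was periodic in that copy before the bridges were added. By Lemma 6(2), it reaches depth at most $n$, a contradiction.

So $G/{\approx}$ has girth greater than $k$. By (1), $d$ takes a value at most $n+1$ and a value at least $\rho-n$. It changes by at most one along each edge, so $G/{\approx}$ has at least $\rho-2n$ nodes. Since $\rho$ can be arbitrarily large, the lemma follows. ∎

These graphs can now serve as names for nodes.

**Lemma 8.** *Let $F$ be a finite connected graph whose set $E$ of edge colours is flexible. Then some finite connected reduced graph has the same profile as $F$.*

*Proof.* For each $u\in F\times\{1,2\}$, choose a graph $D_u$ by Lemma 7, all of different sizes. Let $n$ be their total size, so that $\approx_n$ is the identity on their disjoint union.

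For $u=(v,i)$, choose an edge of $F$ at $v$, and an edge of the same colour in $D_u$. Let $q$ be the target of the latter if $v$ is the source of the former, and its source otherwise. Apply Lemma 6 to $(D_u,q)$ with $\rho=3n+k$, obtaining $G_u$. Join one port of $G_u$ to $v$ by a bridge in the corresponding direction.

Let $G$ be the result of all these attachments. By repeated use of Lemma 5, no label or colour changes. We show that $G/{\approx}$ has the profile of $F$.

*Each $v\in F$ is bisimilar in $G$ only to itself.* Let $Z_u$ be the set of nodes of $G$ that are $\approx_{3n}$ to a node of $D_u$. It is closed under $\approx$, and nonempty because $\rho\ge3n$.

Every node $x\notin G_u$ is within distance $2n$ of a node $y$ of depth at least $n$ in some $G_{u'}$ with $u'\ne u$. This $y$ is $\approx_n$ to a node of $D_{u'}$. If $x$ were in $Z_u$, then $y$ would also be $\approx_n$ to a node of $D_u$, which is impossible. Hence $Z_u\subseteq G_u$.

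Now let $x\approx v$. Choose $u\in\{(v,1),(v,2)\}$ with $x\notin G_u$. Every path from $x$ to $Z_u$ passes through $v$. Since $x$ and $v$ are equally far from $Z_u$, we have $x=v$. In particular, $F$ is an induced subgraph of $G/{\approx}$.

*Every cycle of length at most $k$ in $G/{\approx}$ lies in $F$.* If the cycle meets $F$ in $v$, its lift from $v$ closes after one round, and is a cycle of $G$. None of the attached bridges lies on a cycle, so this cycle lies in $F$.

If the cycle avoids $F$, it lifts to a periodic ray within one $G_u$. The nodes of $G_u$ of depth at most $\rho$ form a finite tree, so some $x_i$ has depth greater than $\rho$. Then $x_i$ and $x_{i+p}$ both have depth at least $n$, which gives $f(x_i)=f(x_{i+p})$. This contradicts Lemma 6(3).

*The profiles agree.* Every shape that matches in $F$ matches in $G/{\approx}$. Conversely, let $Y$ be the image of a match in $G/{\approx}$. Lift a spanning tree of $Y$ to $G$. Each remaining edge of $Y$ lies on a cycle of length at most $k$, and hence in $F$, whose nodes have unique lifts. So all of $Y$ lifts to $G$.

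If the lift avoids $F$, it is a tree in some $G_u$. Every node colour of $G_u$ occurs in $F$, so this tree matches in $F$. If the lift meets $F$, each of its parts in some $G_{(v,i)}$ forms, together with $v$, a tree with at most $k$ nodes rooted at $v$. Since the colour of $v$ has not changed, this tree matches in $F$ at $v$. Combining these matches with the identity on $F$ gives a match of $Y$ in $F$. ∎

### 5.4 Step 4: The Decision Procedure

*Proof of Theorem 2.* We compute the set $\mathcal R$ of profiles of finite connected reduced graphs.

For a set $P$ of shapes and a set $E$ of edge colours, there is a UNFP sentence $\varphi_{P,E}$ stating that every connected component has profile $P$ and edge colours $E$. It says that no other shape or edge colour occurs, and that an occurrence of each listed one is reachable from every node. Labels and reachability are expressed by monadic fixpoints, matches by existential formulas, and colours by Boolean combinations of unary formulas.

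For each of the finitely many pairs $(P,E)$, do the following.

1. If $\varphi_{P,E}$ has no finite model, skip the pair. Otherwise, find a finite connected model $F$ by enumeration, and let $D=F/{\approx}$.
2. If $\varphi_{P,E}\wedge\neg\mathcal H_D$ has a finite model, output $P$.
3. Otherwise, output the profile of $D$.

Every output belongs to $\mathcal R$. This is clear in Case 3. In Case 2 with $E=\emptyset$, the graph $F$ is a single node and is itself reduced. In Case 2 with $E\neq\emptyset$, some component of the model does not fold into $D$. Its quotient and $D$ show that $E$ is flexible, so Lemma 8 applies to $F$.

Every member of $\mathcal R$ is output. Let $D'$ be finite, connected and reduced, with profile $P$ and edge colours $E$. The pair $(P,E)$ is not skipped. In Case 2, we output $P$. In Case 3, $D'$ folds into $D$ and is thus isomorphic to $D$, so we again output $P$.

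The components of a reduced graph are reduced. Conversely, a disjoint union of connected reduced graphs with distinct profiles is reduced. The profiles of finite reduced graphs are therefore exactly the unions of nonempty subsets of $\mathcal R$. By Lemma 4, we can check whether one of them is the profile of a witness. By Lemma 2, this decides the problem. ∎

## 6 Unused Abducibles

In the problems of Theorem 1, the background knowledge mentions every abducible. A role name that it does not mention makes reducedness easy to achieve. The following observation adapts the treatment of helper names by Jung et al. (2021). Folds are one-way again.

**Proposition 1.** *The existence of an $\mathcal{ALC}$ TBox hypothesis is decidable for abduction problems in which some role name $u\in\Sigma$ does not occur in $\mathcal K\cup\Psi$.*

*Proof.* Let $\Sigma_0=\Sigma\setminus\{u\}$. We claim that a hypothesis exists iff some $\Sigma_0$-graph, reduced or not, is a witness.

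Given such a witness, restrict it to the image of a fold $h$ from a model of $\mathcal K$. Add a directed $u$-path that visits each node once. The result is reduced. Interpreting $u$ in the model by the preimage of this path makes $h$ a $\Sigma$-fold. So we have a reduced witness over $\Sigma$, and Lemma 2 applies.

Given a hypothesis $\mathcal H$, take a finite model $\mathcal I$ of $\mathcal K\cup\mathcal H$. Let $\mathcal J$ be a model of $\mathcal K$ with a $\Sigma_0$-fold into $\mathcal I$. Add a disjoint copy of $\mathcal I$ to make the fold surjective, and interpret $u$ by the preimage of $u^{\mathcal I}$. The result satisfies $\mathcal K\cup\mathcal H$, and hence $\Psi$. Then $\mathcal J\models\Psi$, so the $\Sigma_0$-graph of $\mathcal I$ is a witness.

With L4 omitted, Lemma 4 holds for one-way folds by the same proof. The existence of a witness is thus an instance of finite satisfiability in UNFP. ∎

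## 7 Conclusion

For inputs in $\mathcal{ALC}$, it is undecidable whether an observation can be explained by an $\mathcal{ALC}$ TBox over a given signature. No terminating method can therefore be sound and complete for this task, although such methods exist for ABox hypotheses. Fixpoints and disjunctions of TBoxes do not change this. Allowing $\mathcal{ALCI}$ TBoxes restores decidability, as does one unused abducible role name.

We have not determined the complexity of the two decidable problems. We also leave open whether Theorem 2 extends to inputs in $\mathcal{ALCI}$, where the proof of Lemma 5 no longer applies, and whether one unused concept name suffices in Proposition 1.
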